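# Contextual Bandits via Generative Models of Short Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret guarantee for generative Thompson sampling requires a model trained on tables with as many rows as the horizon $T$. We ask what can be achieved from unlimited offline tasks with only $n<T$ rows each. The task distribution is then not identified, and Thompson sampling with a perfectly fitted model can have linear regret. For stationary two-action tasks whose optimal policies lie in an unknown set of size $e^h$, we show that the minimax cumulative regret is

$$\sqrt{hT}+\frac{(hT)^{3/4}}{\sqrt n}$$

up to logarithmic factors once $n\gtrsim h\log T$. It is linear when $n\lesssim h/\log T$. If only the entropy of the optimal actions is bounded by $h$, the rate becomes $\min\{T,\sqrt{hT}+hT/n\}$, for any fixed number of actions. The bounds do not depend on the number of contexts or on the complexity of the reward functions.

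## 1 Introduction

A generative model of past decision problems can take the place of a prior. Zhang, Cai, Namkoong and Russo [2025] make this precise for contextual bandits. They regard a task as a table with one row for each of $T$ users and one column for each of $K$ actions. Their generative Thompson sampling (TS) algorithm fills in the unobserved entries with a pretrained model $p_\theta$ and follows an "oracle" policy fit to the completed table. Its per-period regret is at most

$$\sqrt{KH/(2T)}+\sqrt{2\{\ell(p_\theta)-\ell(p^*)\}},\tag{1}$$

where $H$ is the entropy of the oracle's actions and $\ell$ is the log loss on whole $T$-row tables.

This guarantee ties the length of the training tables to the horizon. When complete tables are unavailable, Zhang et al. build them by resampling logged outcomes, and they leave open how much offline data is needed. We study the part of that question which collecting more tasks cannot resolve: *how many rows must each past task have, and what does each missing row cost?* To isolate it, we give the agent the exact distribution of $n$-row tables.

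Applying a length-$n$ guarantee in consecutive blocks gives per-period regret of order $\sqrt{h/n}$, where $h$ measures the variety of oracle policies. We determine the optimal rate up to logarithms, and it has three notable features. First, about $\sqrt{hT}$ rows are necessary and sufficient to recover the leading term of (1). This holds even though outcomes beyond row $n$ may be impossible to predict from the offline data. Second, with two actions and at most $e^h$ oracle policies, shorter tables give the rate $\sqrt{h/n}\,(h/T)^{1/4}$. Online experience therefore makes up for missing rows, at a slower rate than usual. Third, it does not do so when only the entropy is bounded. The regret then stays at about $h/n$.

## 2 Problem formulation

**Meta-contextual bandit problem.** Let $\mathcal X$ be a finite context space of any size, with a full-support distribution $\lambda$ shared by all tasks. A task is a mean reward function $f:\mathcal X\times[K]\to[0,1]$, drawn from an unknown distribution $\mu^*$. Given $f$, the rows of its table are i.i.d. Row $t$ contains a context $X_t\sim\lambda$ and independent outcomes $Y_t^{(a)}\sim\mathrm{Bernoulli}(f(X_t,a))$. At time $t$ the agent sees $X_t$, selects $A_t$, and observes $Y_t=Y_t^{(A_t)}$. We condition on any prior task information and suppress it.

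**Oracle policy and regret.** The oracle policy $\pi_f(x)$ is the first maximizer of $f(x,\cdot)$. This corresponds to correctly specified policy fitting with abundant data. The *gap* of action $a$ at $x$ is $\max_bf(x,b)-f(x,a)$. The per-period regret of an agent $\mathbb A$ is

$$\Delta(\mathbb A)=\mathbb E\Big[\frac1T\sum_{t=1}^T\big\{f(X_t,\pi_f(X_t))-f(X_t,A_t)\big\}\Big].$$

For $f\sim\mu$, we measure the variety of oracle policies in two ways:

$$H_0(\mu)=\log\#\{\pi:\mu(\pi_f=\pi)>0\},\qquad H_1(\mu)=H\big(\pi_f(X_{1:T})\mid X_{1:T}\big).$$

The second is the entropy in (1) for this oracle, conditioned also on the contexts. Always $H_1\le H_0$. Neither quantity restricts the sizes of the rewards, and no policy class is given to the agent.

**Short offline tables.** A *model* is a distribution $\mu$ over tasks. Let $\ell_n(\mu)$ be its expected log loss on the first $n$ rows of a table generated from $\mu^*$. We call $\mu$ *$n$-exact* if $\ell_n(\mu)=\ell_n(\mu^*)$. Equivalently, $\mu$ and $\mu^*$ give the same law to $n$-row tables.

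For $i\in\{0,1\}$, define

$$\Delta_i(n,T,h)=\sup_{\mathcal X,\lambda}\ \inf_{\mathbb A}\ \sup_{\mu^*:\,H_i(\mu^*)\le h}\Delta(\mathbb A),$$

where the agent receives $T$, $h$ and the law of $n$-row tables. Such an agent can always select an $n$-exact model with $H_i\le h$, since $\mu^*$ is one. It cannot tell which of these models is correct. Throughout, $T\ge2$, $1\le n\le T$ and $1\le h\le T$. The letters $c$ and $C$ denote positive absolute constants.

## 3 Generative exponential weights: General algorithm and regret bounds

**Imputing a longer table.** One could run generative TS with an $n$-exact model, or look for an extension with small loss at length $T$ and apply (1). Both approaches can fail.

**Proposition 1 (Exact fit on short tables does not extend).** *Let $K=2$.*

*(a) There are a task distribution and an $n$-exact model, each with two oracle policies, such that TS under the model has $\Delta\ge1/16$ whenever $T\ge4n\log(en)$.*

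*(b) There is a family of task distributions with one oracle policy and a common $n$-row law, such that every law on $T$-row tables has excess loss at least $(T/2)\log2-n\log(4T)$ on some member.*

Here TS plays each action with the model's posterior probability that the oracle selects it. In view of Proposition 1, we use the model only to propose policies, and we let observed rewards choose among them. The online step is the Exp4 algorithm of Auer et al. [2002].

> **Algorithm 1: Generative exponential weights**
>
> **Require:** Model $\mu$, learning rate $\eta$.
>
> 1. From $\mu$, construct a finite set of experts with prior weights $Q$. At time $t$, each expert recommends an action as a function of $X_{1:t}$.
> 2. For $t=1,\dots,T$:
>    - Draw an expert in proportion to its weight and play its recommendation $A_t$. Let $P_t$ be the resulting action distribution.
>    - Multiply the weight of each expert that recommended $A_t$ by $\exp\{-\eta(1-Y_t)/P_t(A_t)\}$.

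### 3.1 Regret when the number of oracle policies is bounded

**Theorem 1 (Regret bound with at most $e^h$ oracle policies).** *Let $K=2$, $\bar h=h\log(2T)$ and $n\ge C\bar h$. Let $\mu$ be $n$-exact, with $H_0(\mu)\le h$ and $H_0(\mu^*)\le h$. With the experts and learning rate of Appendix A.3, Algorithm 1 satisfies*

$$\Delta\le\underbrace{C\sqrt{\bar h/T}}_{\text{Online learning}}+\underbrace{C\sqrt{\bar h/n}\,\big(\bar h/T\big)^{1/4}}_{\text{Penalty for short tables}}.$$

An $n$-exact model has the correct moments of $f$ up to degree $n$. The proof uses these moments in two ways, depending on whether a gap is above or below $\gamma\approx\bar h/n$.

For large gaps, we show that a weighted vote of the *model's* oracle policies makes only $O(h)$ such mistakes on almost all *true* tasks. For small gaps, we apply a polynomial that magnifies them by about $1/\gamma$ and preserves their signs. The model's moments then define a norm in which the average magnified gaps can be tracked with few updates. Each expert guesses the times of these mistakes and updates.

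### 3.2 Regret when the entropy of the oracle is bounded

Under an entropy bound the construction is more direct. The experts are policies, and $Q$ is the law of $\pi_f$ for a task $f$ generated by the model.

**Theorem 2 (Regret bound with oracle entropy at most $h$).** *Let $K\ge2$, and let $\mu$ be $n$-exact with $H_1(\mu)\le h$. With this prior and $\eta=\sqrt{2(h+1)/(KT)}$, Algorithm 1 satisfies*

$$\Delta\le\sqrt{\frac{2K(h+1)}{T}}+\frac{CKh\log^2(2n)}{n}.$$

**Benefits of the approach.** The entropy hypothesis in Theorem 2 concerns only the model. This suggests a rule for choosing among models that fit the short tables equally well: prefer the one whose oracle has the least entropy. In addition, both theorems use only moments involving one outcome per row. They therefore also hold when the model matches the law of length-$n$ bandit logs collected with uniformly random actions.

## 4 Lower bounds for all algorithms

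**Theorem 3 (The cost of short tables).** *For $K=2$:*

*(a) $\Delta_1\ge\Delta_0\ge c\sqrt{h/T}$.*

*(b) If $10\log(2T)\le h\le n\le\sqrt{hT}$, then $\Delta_0\ge c\sqrt{h/n}\,(h/T)^{1/4}$.*

*(c) If $h\ge\log3$ and $n\le\sqrt T$, then $\Delta_0\ge c\,n^{-1/2}T^{-1/4}$.*

*(d) If $n\le h/\log(4T)$, then $\Delta_0\ge1/8$. For every $n$, $\Delta_1\ge c\min\{1,h/(n\log(4T))\}$.*

These bounds extend to larger $K$ by adding actions with zero reward. For two actions and $h\ge\log3$, Theorems 1–3 give the following rates, up to powers of $\log T$. The last column holds for every fixed $K$.

| Rows per offline task | At most $e^h$ policies | Entropy at most $h$ |
|---|---|---|
| $n\le h/\log(4T)$ | $1$ | $1$ |
| $Ch\log(2T)\le n\le\sqrt{hT}$ | $\sqrt{h/n}\,(h/T)^{1/4}$ | $h/n$ |
| $n\ge\sqrt{hT}$ | $\sqrt{h/T}$ | $\sqrt{h/T}$ |

**Hiding policies among easy tasks.** Parts (b) and (c) mix two kinds of task. Hard tasks have small gaps whose signs follow one of a few hidden policies. In easy tasks, a single action is best at every context, by random margins. We adjust the distribution of these margins so that the first $n$ moments of the mixture do not depend on the hidden policies. The easy tasks add only two oracle policies. Part (c) shows that three policies in total already require order $\sqrt T$ rows for regret $O(T^{-1/2})$.

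**The role of exact fit.** The improvement over $\sqrt{h/n}$ draws on fine features of the $n$-row law. It can disappear when the excess loss is merely small.

**Proposition 2 (An approximate fit can require full-length tables).** *For $h\le n$, there are a model $\mu$ and a family of task distributions, each satisfying $H_0(\mu^*)\le h$ and $\ell_n(\mu)-\ell_n(\mu^*)\le e^{-h/2}$, such that every agent given only $\mu$ has $\Delta\ge\frac1{12}\sqrt{h/n}$ on some member.*

## 5 Related work

**Decision-making with generative models.** Bound (1) and its non-contextual predecessor [Cai et al., 2024] control regret through the loss at the full horizon. Simchowitz et al. [2021] control it through the total variation distance between priors. An exact fit at length $n$ controls neither quantity. Cannella et al. [2026] study length generalization of pretrained empirical Bayes estimators and obtain an error rate governed by the training length.

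**Meta-learning with few observations per task.** For noiseless classification, Yang et al. [2013] identify a prior over a known VC class from VC-dimension many examples per task. Aliakbarpour et al. [2024] and Alon et al. [2024] study when a bounded number of examples per task suffices to select a representation or hypothesis class. The guarantees of Aliakbarpour et al. for noisy labels use order $\varepsilon^{-2}$ examples per task for error $\varepsilon$. Our tasks are noisy, and we determine the tradeoff between the length of past tasks and the length of the new one.

**Moment methods.** Tian et al. [2017] show that $n$ tosses per coin determine a population of coin biases to Wasserstein accuracy $O(1/n)$. This is the one-dimensional ancestor of our improvement over $1/\sqrt n$. Here the dimension is unbounded and the task distribution cannot be recovered. Lower bounds by moment matching are classical [Lepski et al., 1999]. Our construction must also keep the number of sign patterns small.

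**Borrowed tools.** The proofs use weighted majority [Littlestone and Warmuth, 1994], the $p$-norm perceptron argument for covering numbers [Zhang, 2002], experts indexed by mistake times [Ben-David et al., 2009], Occam's razor [Blumer et al., 1987], and the output distribution of amplitude estimation [Brassard et al., 2002]. We prove the versions we need.

## 6 Discussion

Short offline tables can fail to identify a generative model and still identify enough about its optimal policies to give low regret. We have quantified this under two measures of policy variety. Open directions include i) the rate of $\Delta_0$ for $n<\sqrt{hT}$ with three or more actions, ii) misspecified or constrained oracles, which (1) allows, and iii) the number of offline tasks needed.

**Limitations.** We assume stationary tasks, a common context distribution and a correctly specified oracle. The bounds match only up to logarithms, and the table omits a logarithmic window around $n=h$. The upper bounds assume an exact fit, including on rare tables with repeated contexts. They describe what unlimited short tasks can reveal, and we make no claim of computational efficiency.

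## A Theory

### A.1 Notation

- Logarithms are natural. $\mathsf C_m$ is the Chebyshev polynomial of degree $m$.
- For fixed contexts $x_{1:T}$ and $\sigma\in[K]^T$, let $V_f(\sigma)=\frac1T\sum_tf(x_t,\sigma_t)$. Let $V_f^*=\max_\sigma V_f(\sigma)$ and $G_f(\sigma)=V_f^*-V_f(\sigma)$.
- $Q[\sigma]$ is the prior weight of the experts that recommend $\sigma$ along $x_{1:T}$.
- When $K=2$, the actions are $+1$ and $-1$, and $d_f(x)=f(x,+1)-f(x,-1)$.
- An *experiment of degree $m$* is a finitely valued random variable whose probabilities, given $f$, are polynomials in $f$ of total degree at most $m$. Degrees add over independent experiments. Processing the outputs, or choosing an experiment at random independently of $f$, does not raise the degree. Experiments are used only in the analysis.

### A.2 Tools for the upper bounds

**Lemma 1 (Short tables determine moments).** *If $\mu$ is $n$-exact, then $\mathbb E_\mu P(f)=\mathbb E_{\mu^*}P(f)$ for every polynomial $P$ of total degree at most $n$.*

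*Proof.* For $m\le n$, the expectation of $\prod_{i\le m}f(x_i,a_i)$ equals $\mathbb E[\prod_{i\le m}Y_i^{(a_i)}\mid X_{1:m}=x_{1:m}]$. The conditioning event has positive probability, even when contexts repeat. ∎

**Lemma 2 (Regret of exponential weights).** *Let $\hat\sigma\in[K]^T$ be a possibly randomized function of $(f,X_{1:T})$, with $\mathbb E\log(1/Q[\hat\sigma])\le\Lambda$ under $\mu^*$. With $\eta=\sqrt{2\Lambda/(KT)}$, Algorithm 1 satisfies*

$$\Delta\le\mathbb E\,G_f(\hat\sigma)+\sqrt{2K\Lambda/T}.$$

*Proof.* Fix $f$, $x_{1:T}$ and a sequence $\sigma$ with $Q[\sigma]>0$. Put $\hat c_t(a)=\mathbf 1\{A_t=a\}(1-Y_t)/P_t(a)$, and let $W$ be the final total weight. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$,

$$\log Q[\sigma]-\eta\sum_t\hat c_t(\sigma_t)\le\log W\le\sum_{t,a}P_t(a)\Big\{-\eta\hat c_t(a)+\frac{\eta^2}2\hat c_t(a)^2\Big\}.$$

We have $\mathbb E\hat c_t(\sigma_t)=1-f(x_t,\sigma_t)$ and $\mathbb E\sum_aP_t(a)\hat c_t(a)^2\le K$. The conditional regret is therefore at most

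$$G_f(\sigma)+\frac{\log(1/Q[\sigma])}{\eta T}+\frac{\eta K}2.$$

Average this over $\sigma$ drawn from the conditional law of $\hat\sigma$, and then over $(f,X_{1:T})$. ∎

**Lemma 3 (Accuracy $s$ at degree about $1/s$).** *Let $s\in(0,1]$ and $\delta\in(0,1/2]$, and let $u=f(x,a)$. There is an experiment of degree at most $C_0s^{-1}\log(1/\delta)$ whose output $\hat u\in[0,1]$ satisfies $\mathbb P(|\hat u-u|>s)\le\delta$ for every $f$. Here $C_0\ge1$ is an absolute constant.*

*Proof.* Write $u=(1+\cos\vartheta)/2$, and let $\mathsf F(z)=|m^{-1}\sum_{l=0}^{m-1}e^{ilz}|^2$. The numbers $\mathsf F(\vartheta-2\pi j/m)$, $j\in\mathbb Z_m$, sum to one. Draw $j$ with these probabilities and output $\hat u=(1+\cos(2\pi j/m))/2$.

Negating $\vartheta$ negates $j$ in distribution and leaves the law of $\hat u$ unchanged. Each output probability is thus an even trigonometric polynomial of degree below $m$, and hence a polynomial in $u$ of degree below $m$.

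For $0<|z|\le\pi$ we have $\mathsf F(z)\le\pi^2/(mz)^2$. Grid points at circular distance more than $6\pi/m$ from $\vartheta$ therefore have total probability at most $2\sum_{l\ge3}(2l)^{-2}\le1/4$. So $|\hat u-u|\le3\pi/m$ with probability at least $3/4$. Take $m=\lceil3\pi/s\rceil$ and use the median of $O(\log(1/\delta))$ independent copies. ∎

### A.3 Regret bound with a bounded number of oracle policies

Assume the hypotheses of Theorem 1, with $C\ge900C_0$, and set

$$\gamma=900C_0\bar h/n\le1.$$

Fix $x_{1:T}$. This does not change the law of $f$, because contexts are independent of the task.

#### A.3.1 Lemma 4: The model's policies settle the large gaps

Give weight one to each of the at most $e^h$ oracle policies of $\mu$. The *vote* $v_t$ is their weighted majority at $x_t$, with ties resolved to $+1$. A *correction* at time $t$ halves the weight of each policy that agreed with $v_t$.

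**Lemma 4.** *Make a correction exactly when $v_t$ has gap at least $\gamma$. Under $\mu^*$, the expected number of corrections is at most $10h$.*

*Proof.* Let $r=\lceil9h\rceil\le10h$. After $r$ corrections, the total weight is at most $e^h(3/4)^r$. Every policy has then been halved at least $(r\log(4/3)-h)/\log2\ge r/4$ times.

Call a list $(t_i,b_i)_{i\le r}\in([T]\times\{\pm1\})^r$ a *witness* if every oracle policy of $\mu$ selects $b_i$ at $x_{t_i}$ for at least $r/4$ indices. If $f$ causes $r$ corrections, there is a witness all of whose actions have gap at least $\gamma$ under $f$.

Fix a witness and let $\delta=(2T)^{-8}$. Independently for each $i$, use Lemma 3 to estimate both means at $x_{t_i}$, each with accuracy $\gamma/5$ and failure probability $\delta/2$. Say that index $i$ *fires* if the estimated gap of $b_i$ exceeds $\gamma/2$. Let $P(f)$ be the probability that all indices fire. Its degree is at most $10C_0r\log(2/\delta)/\gamma\le n$.

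An optimal action fires with probability at most $\delta$, so $P\le\delta^{r/4}$ almost surely under $\mu$. If all $r$ gaps are at least $\gamma$, then $P\ge2^{-r}$. By Lemma 1 and Markov's inequality, this event has $\mu^*$-probability at most $2^r\delta^{r/4}$.

There are at most $(2T)^r$ witnesses. The probability of $r$ or more corrections is thus at most $(4T)^r\delta^{r/4}=T^{-r}$. The expected number is at most $r-1+T\cdot T^{-r}\le10h$. ∎

#### A.3.2 Lemma 5: The model's moments track the small gaps

Let $m$ be the least odd integer with $m\ge1/\gamma$, and define

$$\phi(y)=\frac1{2m}\int_0^y\Big(\frac{\mathsf C_m(v)}v\Big)^2dv.$$

This is an odd nondecreasing polynomial of degree $2m-1\le6/\gamma$. Since $|\mathsf C_m(v)|=|\sin(m\arcsin v)|$, the integrand is at most $\min\{m^2,v^{-2}\}$ on $[0,1]$. It is at least $(2m/\pi)^2$ on $[0,1/m]$. Therefore

$$\tfrac15\min\{1,y/\gamma\}\le\phi(y)\le1\qquad(0\le y\le1).\tag{2}$$

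Put $F_f(x)=\phi(d_f(x))$ and $k=2\lceil h\rceil\le4h$. For $u\in\mathbb R^{\mathcal X}$, define

$$\Phi(u)=\tfrac12\big(\mathbb E_\mu\langle F_f,u\rangle^k\big)^{2/k},\qquad\langle F_f,u\rangle=\sum_xF_f(x)u(x).$$

Fix $\kappa\in(0,1]$. The *tracker* starts at $u=0$ and at time $t$ reports $\hat g_t=\partial_{x_t}\Phi(u)$. A *step* at time $t$ then adds $\pm\kappa/k$ to $u(x_t)$. These definitions involve only the model.

For each oracle policy $\pi$ of the true distribution, let

$$w_\pi=\mu^*(\pi_f=\pi),\qquad g_\pi=\mathbb E_{\mu^*}[F_f\mid\pi_f=\pi].$$

**Lemma 5.** *Take a step exactly when $|g_{\pi_f}(x_t)-\hat g_t|>\kappa$, with the sign of $g_{\pi_f}(x_t)-\hat g_t$. Under $\mu^*$, the expected number of steps is at most $11h/\kappa^2$.*

*Proof.* The polynomial $\langle F_f,u\rangle^k$ is nonnegative and has degree at most $24h/\gamma\le n$. Jensen's inequality and Lemma 1 give

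$$w_\pi\langle g_\pi,u\rangle^k\le\mathbb E_{\mu^*}\langle F_f,u\rangle^k=(2\Phi(u))^{k/2}.$$

Hence $\Psi(u)=\Phi(u)-\langle g_\pi,u\rangle$ satisfies $\Psi\ge-\frac12w_\pi^{-2/k}$ and $\Psi(0)=0$.

For $U,W\in L_k(\mu)$ with $U\ne0$, the second derivative of $\frac12\|U+\alpha W\|_k^2$ at $\alpha=0$ is at most

$$(k-1)\|U\|_k^{2-k}\,\mathbb E[U^{k-2}W^2]\le(k-1)\|W\|_k^2,$$

by Hölder's inequality. On a line through the origin the function is quadratic, and the same final bound holds. Since $|F_f(x)|\le1$, the second derivative of $\Phi$ along any coordinate is at most $k-1$.

When $\pi_f=\pi$, each step therefore lowers $\Psi$ by at least

$$\frac{\kappa^2}k-\frac{(k-1)\kappa^2}{2k^2}\ge\frac{\kappa^2}{2k}.$$

So there are at most $kw_\pi^{-2/k}/\kappa^2$ steps. There are at most $e^h$ true oracle policies, so concavity gives $\sum_\pi w_\pi^{1-2/k}\le e^{2h/k}\le e$. The expected number of steps is at most $ek/\kappa^2\le11h/\kappa^2$. ∎

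#### A.3.3 Proof of Theorem 1

**The experts.** An expert is a script in $(\{0,1\}\times\{-1,0,1\})^T$, and it maintains its own vote and tracker. At time $t$ it recommends $\operatorname{sign}(\hat g_t)$ if $|\hat g_t|>\kappa$, and $v_t$ otherwise. It then reads symbol $t$ of its script. The first component says whether to make a correction. The second says whether to take a step, and with which sign.

Under $Q$ the symbols are independent. The *blank* symbol $(0,0)$ has probability $1-1/(2T)$, and each of the other five has probability $1/(10T)$. A script with $N$ nonblank symbols has prior weight at least $e^{-1}(10T)^{-N}$.

**The comparator.** Given $f$, take the script that makes the corrections of Lemma 4 and the steps of Lemma 5. Let $\hat\sigma$ be its recommendations. Then $\mathbb EN\le21h/\kappa^2$. Since $\log(10T)\le2.2\log(2T)$,

$$\mathbb E\log(1/Q[\hat\sigma])\le\Lambda:=49\bar h/\kappa^2.$$

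Condition on $\pi_f=\pi$. Because $\phi$ preserves signs,

$$\pi(x)g_\pi(x)=\mathbb E_{\mu^*}\big[|F_f(x)|\,\big|\,\pi_f=\pi\big]\ge0.\tag{3}$$

On a blank round we have $|\hat g_t-g_\pi(x_t)|\le\kappa$, and there are two cases.

- If $|\hat g_t|>\kappa$, then $g_\pi(x_t)$ is nonzero and has the sign of $\hat g_t$. By (3), the recommendation is optimal.
- Otherwise $|g_\pi(x_t)|\le2\kappa$, and the recommendation is the vote. No correction is made, so its gap is at most $\min\{\gamma,|d_f(x_t)|\}$. By (2), this is at most $5\gamma|F_f(x_t)|$.

The gap on a blank round is thus at most $5\gamma|F_f(x_t)|\,\mathbf 1\{|g_\pi(x_t)|\le2\kappa\}$. By (3), this quantity has conditional expectation at most $10\gamma\kappa$.

Put $\epsilon=\sqrt{\bar h/T}$. Since $N\le T$, nonblank rounds contribute at most $\mathbb EN/T\le\sqrt{\mathbb EN/T}\le5\epsilon/\kappa$. Lemma 2, with $\eta=\sqrt{\Lambda/T}$, gives

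$$\Delta\le10\gamma\kappa+19\epsilon/\kappa.$$

Choosing $\kappa=\min\{1,\sqrt{\epsilon/\gamma}\}$ yields $\Delta\le29(\epsilon+\sqrt{\gamma\epsilon})$. ∎

### A.4 Proof of Theorem 2

We may assume $n\ge30C_0K\log^2(2n)$, since the bound is otherwise trivial. Let $r=2^J$ be the largest power of two not exceeding $n/(30C_0K\log^2(2n))$. Fix $x_{1:T}$. Then $Q[\cdot]$ is the law of $\pi_f(x_{1:T})$ under the model.

**A low-degree selection rule.** For $j=0,\dots,J$, let $s_j=2^{-j}$ and draw $rs_j$ indices independently and uniformly from $[T]$. For each drawn index $t$, use Lemma 3 to estimate all $K$ means at $x_t$, each with accuracy $s_j/5$ and failure probability $1/(2Kr^2)$. *Reject* the pair $(t,a)$ if its estimated gap exceeds $s_j/2$.

Let $\hat\sigma$ maximize $Q[\sigma]$ among sequences that use no rejected pair and satisfy $Q[\sigma]\ge e^{-r}$. If there are none, let it maximize $Q[\sigma]$ over all sequences. The experiment has degree at most

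$$5C_0(J+1)rK\log(2Kr^2)\le n/2\le n-1.$$

Fewer than $2rK$ estimates are made, so the event $\mathcal B$ that one fails has probability at most $1/r$. Outside $\mathcal B$, no optimal action is rejected, and every level-$j$ draw rejects all actions with gap at least $s_j$.

**Performance under the model.** Fix $f$, and let $L=\log(1/Q[\pi_f(x_{1:T})])$. We claim that

$$\mathbb E[\log(1/Q[\hat\sigma])\mid f]\le L+1,\qquad\mathbb E[G_f(\hat\sigma)\mid f]\le(L+3)/r.\tag{4}$$

If $L>r$, then $Q[\hat\sigma]\ge e^{-L}$ and $G_f\le1$, so both claims hold. Suppose $L\le r$. Then $Q[\hat\sigma]\ge e^{-r}$ always. Outside $\mathcal B$ the oracle's sequence is eligible, so $Q[\hat\sigma]\ge e^{-L}$. This proves the first claim.

For a fixed $\sigma$, let $\rho_j$ be the fraction of rounds on which its gap is at least $s_j$. Every $g\in[0,1]$ satisfies $\sum_js_j\mathbf 1\{g\ge s_j\}\ge g-1/r$. So the probability that the draws at every level miss the corresponding rounds is

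$$\prod_j(1-\rho_j)^{rs_j}\le\exp\{1-rG_f(\sigma)\}.$$

At most $e^L$ sequences have weight at least $e^{-L}$. Hence

$$\mathbb P(\mathcal B^c,\ G_f(\hat\sigma)>z\mid f)\le\min\{1,e^{L+1-rz}\}.$$

Integrating over $z$ and adding $\mathbb P(\mathcal B)$ proves the second claim.

**Transfer to the true distribution.** The first conditional expectation in (4) is a polynomial in $f$ of degree at most $n$. By Lemma 1, its mean under $\mu^*$ is at most $\mathbb E_\mu L+1$.

Level $J$ has a single draw. Let $\hat V$ be the largest of its $K$ estimates. For every $f$,

$$\big|\mathbb E[\hat V\mid f]-V_f^*\big|\le\frac1{5r}+\frac1r.$$

Since $V_f(\sigma)$ is linear in $f$, the function $\mathbb E[\hat V-V_f(\hat\sigma)\mid f]$ is a polynomial of degree at most $n$. It is uniformly within $6/(5r)$ of $\mathbb E[G_f(\hat\sigma)\mid f]$. Lemma 1 and (4) now give

$$\mathbb E_{\mu^*}G_f(\hat\sigma)\le(\mathbb E_\mu L+6)/r.$$

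The average of $\mathbb E_\mu L$ over contexts is $H_1(\mu)\le h$. Lemma 2 with $\Lambda=h+1$ completes the proof. ∎

### A.5 Lower bounds

In this subsection, contexts are uniform on a set of size $D$ and $f(\cdot,-1)\equiv1/2$. A task is then a vector $d\in[-1/2,1/2]^D$. The probability of any $n$-row table is a polynomial in $d$ of degree at most $n$, so equal moments up to degree $n$ imply equal $n$-row laws. Let $U_a$ be the law of $d=a\sigma$ with $\sigma$ uniform on $\{\pm1\}^D$.

#### A.5.1 Lemma 6: Uniformly random signs are hard to learn online

**Lemma 6.** *Every agent has regret at least $a/4$ under $U_a$ if either (i) $D\le T$ and $a\le\frac15\sqrt{D/T}$, or (ii) $D\ge2T$ and $a\le1/2$.*

*Proof.* For (i), condition on $X_t=x$ and on all signs except $\sigma(x)$. Each earlier visit to $x$ contributes at most $2a\log\frac{1+2a}{1-2a}\le9a^2$ to the KL divergence between the two possible laws of the history. The total is at most $9a^2T/D\le9/25$. By Pinsker's inequality their total variation distance is below $1/2$, so the agent errs with probability at least $1/4$.

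For (ii), the current context is new with probability at least $1/2$. Its sign is then independent of the history. ∎

#### A.5.2 Lemma 7: Easy tasks can cancel the moments of hard tasks

**Lemma 7.** *Let $s\in(0,1/2]$ and $0<\rho=a/s\le1/(4\pi)$, and put $B=2\exp(3ns+320\rho^2D)$. For each of the following properties, there is a family $(\mu_\omega)_{\omega\in\{\pm1\}^D}$ with a common $n$-row law that has it.*

*(i) Each member has at most $5D^2B^2$ oracle policies, and $2^{-D}\sum_\omega\mu_\omega\ge U_a/2$ as measures.*

*(ii) Each member has at most three oracle policies, and $2^{-D}\sum_\omega\mu_\omega\ge U_a/(1+B)$.*

*Proof.* **Step 1: Extrapolation along a line.** There are nodes $s_i$ with $s\le|s_i|\le1$ and coefficients $c_i$ such that

$$q(0)=\sum_ic_iq(s_i)\ \text{ whenever }\deg q\le n,\qquad\sum_i|c_i|\le e^{3ns}.\tag{5}$$

To see this, write $(q(y)+q(-y))/2$ as a polynomial in $y^2$. Interpolate it at the $n+1$ Chebyshev extremal points of $[s^2,1]$. The Lagrange coefficients at zero alternate in sign, so their absolute values sum to

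$$\mathsf C_n\Big(\frac{1+s^2}{1-s^2}\Big)\le\Big(\frac{1+s}{1-s}\Big)^n\le e^{3ns}.$$

**Step 2: A density for the margins.** Let $\varphi_1(v)=4\sin^2(2\pi v)\mathbf 1\{0\le v\le1/2\}$ and $\varphi(\xi)=\prod_x\varphi_1(\xi_x)$. Both are log-concave probability densities. For $\sigma\in\{\pm1\}^D$, put

$$m_\sigma(\xi)=\min\{\varphi(\xi+\rho\sigma),\varphi(\xi-\rho\sigma)\},\qquad Z=\int m_\sigma.$$

By the symmetry of $\varphi_1$ about $1/4$, the number $Z$ does not depend on $\sigma$. Since $\|(\sqrt{\varphi_1})'\|_2^2=4\pi^2$,

$$\int\sqrt{\varphi_1(v+\rho)\varphi_1(v-\rho)}\,dv\ge1-\tfrac12(2\rho)^2\cdot4\pi^2\ge e^{-16\pi^2\rho^2}.$$

Any two densities satisfy $\int\min\{p,p'\}\ge\frac12(\int\sqrt{pp'})^2$. Hence $Z\ge\frac12e^{-320\rho^2D}$, and $B_0:=\sum_i|c_i|/Z\le B$.

**Step 3: Representing a hard task by easy tasks.** Let $\nu$ be the law of $(i,\xi)$, where $i$ is drawn in proportion to $|c_i|$ and independently $\xi\sim\varphi$. The vector $s_i\xi$ is a valid task, and almost surely its oracle policy is one of the two constant policies. Where $\varphi(\xi)>0$, define

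$$R_{i,\xi}(\sigma)=m_\sigma(\xi-a\sigma/s_i)/\varphi(\xi).$$

Because $|a/s_i|\le\rho$, the point $\xi$ lies on the segment joining the points $\xi-a\sigma/s_i\pm\rho\sigma$. Log-concavity gives $m_\sigma(\xi-a\sigma/s_i)\le\varphi(\xi)$ everywhere, so $0\le R_{i,\xi}\le1$.

Let $P$ be a polynomial of degree at most $n$. Apply (5) to $q(y)=P(a\sigma+y\xi)$, integrate against $m_\sigma(\xi)/Z$, and translate $\xi$ in each term. This gives

$$P(a\sigma)=B_0\,\mathbb E_\nu\big[\operatorname{sign}(c_i)\,R_{i,\xi}(\sigma)\,P(s_i\xi)\big].\tag{6}$$

**Step 4: Choosing the hidden policies.** Call a multiset $\mathcal S$ of points in $\{\pm1\}^D$ *$\varepsilon$-balanced* if every intersection of two halfspaces has the same proportion in $\mathcal S$ as in the whole cube, up to error $\varepsilon$. Any single point is $1$-balanced.

Halfspaces have VC dimension $D+1$, so Sauer's lemma bounds the number of such subsets of the cube by $(2^D+1)^{2(D+1)}\le2^{8D^2}$. By Hoeffding's inequality, a uniform sample of size $\lceil4D^2B^2\rceil$ fails to be $(1/B)$-balanced with probability at most $2^{8D^2+1}e^{-8D^2}<1$. A $(1/B)$-balanced multiset of this size therefore exists.

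If $\mathcal S$ is $\varepsilon$-balanced, so is its coordinatewise product $\omega\mathcal S$ with any sign vector $\omega$.

As a function of $\sigma$, $R_{i,\xi}$ is the minimum of two products $\prod_x\alpha_x(\sigma_x)$ with nonnegative factors. Taking logarithms shows that $\{\sigma:R_{i,\xi}(\sigma)>y\}$ is an intersection of two halfspaces for every $y>0$. Here $\log0$ may be replaced by a sufficiently negative number. Integrating over $y\in(0,1)$, we find that

$$\psi_\omega(i,\xi):=B_0\operatorname{sign}(c_i)\Big\{\mathbb E_{\sigma\in\omega\mathcal S}R_{i,\xi}(\sigma)-\mathbb E_{\sigma\in\{\pm1\}^D}R_{i,\xi}(\sigma)\Big\}$$

satisfies $|\psi_\omega|\le\beta:=\varepsilon B$. By (6),

$$\mathbb E_\nu[\psi_\omega P(s_i\xi)]=\mathbb E_{\sigma\in\omega\mathcal S}P(a\sigma)-\mathbb E_{U_a}P.\tag{7}$$

Taking $P=1$ shows that $1-\psi_\omega/\beta$ is a probability density with respect to $\nu$.

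**Step 5: The family.** Under $\mu_\omega$, with probability $1/(1+\beta)$ let $d=a\sigma$ with $\sigma$ uniform in $\omega\mathcal S$. Otherwise let $d=s_i\xi$ with $(i,\xi)\sim(1-\psi_\omega/\beta)\nu$. By (7), for every $P$ of degree at most $n$,

$$\mathbb E_{\mu_\omega}P=\frac{\mathbb E_{U_a}P+\beta\,\mathbb E_\nu P(s_i\xi)}{1+\beta},$$

which does not depend on $\omega$.

Each member has at most $|\mathcal S|+2$ oracle policies. Averaging over $\omega$ makes the signs of the hard task uniform. For (i), take $\varepsilon=1/B$ and note that $\lceil4D^2B^2\rceil+2\le5D^2B^2$. For (ii), take a single point and $\varepsilon=1$. ∎

#### A.5.3 Proof of Theorem 3

An agent receives the same input for all members of a family with a common $n$-row law. Its worst regret on the family is at least its regret under their average. Regret is nonnegative on every task, so we may discard any part of that average.

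*Part (a).* Take $D=\lfloor h\rfloor$, $a=\frac15\sqrt{D/T}$ and $\mu^*=U_a$, and apply Lemma 6(i). The inequality $\Delta_1\ge\Delta_0$ follows from $H_1\le H_0$.

*Part (b).* Set

$$s=\frac h{24n},\qquad D_0=\frac{h^{3/2}\sqrt T}n,\qquad D=\lceil D_0\rceil,\qquad a=\frac1{2000}\sqrt{\frac{D_0}T}.$$

Since $h\le n\le\sqrt{hT}$, we have $h\le D\le\min\{2D_0,T\}$. Moreover,

$$\rho^2D\le\frac{1152\,h}{2000^2}\le\frac h{2560}.$$

In particular $\rho\le1/(4\pi)$ and $B\le2e^{h/4}$. The family of Lemma 7(i) therefore has $H_0\le\log(20T^2)+h/2\le h$. By Lemma 6(i), the regret is at least

$$\frac a8=\frac1{16000}\sqrt{h/n}\,(h/T)^{1/4}.$$

*Part (c).* Use the same parameters with $h$ replaced by $1$, so that $B\le3$. Lemmas 7(ii) and 6(i) give regret at least $a/16$.

*Part (d).* Let the contexts be a finite field whose size $D$ is a power of two in $[2T,4T)$. Let $\chi$ map half of the field to each sign. For $\omega\in\{\pm1\}^D$, define

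$$\sigma(x)=\omega(x)\chi(q(x)),\tag{8}$$

where $q$ is a uniformly random polynomial of degree below $n$. Any $n$ distinct coordinates of $\sigma$ are independent uniform signs. The distributions of $d=\sigma/2$ thus share an $n$-row law, and their average over $\omega$ is $U_{1/2}$. Each has at most $D^n$ oracle policies. Lemma 6(ii) proves the first claim.

For the second claim, use this task with probability $\alpha=\min\{1,h/(4n\log(4T))\}$, and one fixed task otherwise. Then $H_1\le\log2+\alpha n\log(4T)\le h$, and the regret is at least $\alpha/8$. ∎

### A.6 Proofs of Propositions 1 and 2

*Proposition 1(a).* Use contexts $0,1,\dots,n$, where context $0$ has probability $1/2$ and the others are equally likely. A task is given by bits $b_0,\dots,b_n$. At context $x\ge1$, both actions have reward $b_x$. At context $0$, let $f(0,-1)=1/2$ and $f(0,+1)=1/2+(-1)^{b_0}/4$.

Under $\mu^*$ the bits are uniform subject to odd parity. Under $\mu$ they are uniform subject to even parity. Any $n$ rows involve at most $n$ bits, so $\mu$ is $n$-exact. Each distribution has two oracle policies.

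Contexts $1,\dots,n$ have all appeared after at most $2n\log(en)$ rounds in expectation. From then on, the model's posterior is concentrated on the wrong value of $b_0$, and TS loses $1/4$ on each visit to context $0$. Hence $\Delta\ge\frac18(1-2n\log(en)/T)\ge1/16$. ∎

*Proposition 1(b).* With uniform contexts and $\sigma$ as in (8), give both actions the reward $(1+\sigma(x))/2$. The $n$-row law does not depend on $\omega$, and there is one oracle policy.

For each $\omega$, a $T$-row table has entropy at most $T\log D+n\log D$. Under the average over $\omega$, every new context carries a fresh uniform bit, so the entropy is at least $T\log D+(T/2)\log2$. The log loss of any fixed law, averaged over $\omega$, is at least this entropy. Subtracting proves the claim. ∎

*Proposition 2.* Let $M=\lfloor e^h\rfloor$ and $a=\sqrt{h/(8n)}$. Take uniform contexts on $\{0,1\}^b$ with $2^b\ge\max\{2T,M\}$, and let $\chi_1,\dots,\chi_M$ be distinct Walsh characters. Under $\mu_\omega$, let $f(\cdot,-1)\equiv1/2$ and $d=a\omega\chi_j$ with $j$ uniform. Let $\mu$ be the point mass at $f\equiv1/2$.

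Given $j$, one row has likelihood ratio $1+2d(X)(2Y^{(+1)}-1)$ relative to $\mu$. By orthogonality of the characters, the chi-squared divergence between the $n$-row laws is

$$\frac{(1+4a^2)^n-1}M\le\frac{e^{h/2}-1}{e^h-1}\le e^{-h/2}.$$

The excess loss is the corresponding KL divergence, which is no larger. The average of $\mu_\omega$ over $\omega$ is $U_a$, so Lemma 6(ii) gives regret at least $a/4\ge\frac1{12}\sqrt{h/n}$ on some member. ∎
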